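# On Non-Destructive Rounding of Convex Bodies via Copies and Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fully quantum cutting-plane perceptron of Sun, Roget, Di Molfetta and Kadri stores a convex body in $\mathbb R^D$ as a uniform superposition. It reads the centroid and covariance matrix without consuming the stored copies. We determine the cost of both operations, up to logarithmic factors, in the black-box model. In this model a procedure receives only $M$ copies of the state and $q$ reflections about it, and must return the copies together with a classical estimate.

For near-isotropic bodies and accuracy $1/D\le\epsilon\le1$, we prove that the covariance requires $M+q^2=\Omega(D^3/\epsilon^2)$ and that the centroid requires $M+q^2=\Omega(D^2/\epsilon^2)$. The bounds hold for arbitrary quantum procedures in the model, even on polytopes with polynomially many facets. They are attained with copies alone and, up to logarithms, with one copy and reflections. Thus, in this model, the proposed centroid cost is optimal, whereas the proposed covariance cost of about $D$ copies and $D$ reflections is impossible. The proof constructs random convex polytopes whose quantum samples imitate Gaussian random vectors.

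## 1 Introduction

Many quantum walk algorithms carry a coherent encoding of a distribution, called a *quantum sample*, through a sequence of slowly changing distributions. A sample lost at a late stage must be rebuilt from the beginning. It is therefore attractive to extract information *non-destructively*, returning every sample after use.

For a single expectation this is inexpensive (Harrow and Wei, 2020; Cornelissen and Hamoudi, 2023). Walks in convex bodies, however, are preconditioned by an entire covariance matrix, a step known as *rounding*. If samples may be consumed, $O(D)$ of them suffice (Adamczak et al., 2010). We ask how much more it costs to give them back.

### 1.1 Motivation and Contributions

Sun et al. (2025) propose the *cutting-plane quantum walk* (QCP-QW) algorithm for perceptron learning. Its $O^*(D^{1.5})$ speedup over their hybrid algorithm is conditional on two non-destructive subroutines, where $O^*$ hides powers of $\log D$. One estimates the centroid with $O^*(1)$ copies and $O^*(D)$ reflections. The other estimates the covariance with $O^*(D)$ copies and $O^*(D)$ reflections, following Chakrabarti et al. (2023) and Li and Zhang (2022).

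Our main contribution, Theorem 6, is a lower bound for both tasks when a near-isotropic body is accessible only through copies and reflections. Suppose, for instance, that the covariance eigenvalues are known to lie in $[1/4,4]$. A non-destructive estimate within a factor of two then needs either $\Omega(D^3)$ copies or $\Omega(D^{3/2})$ reflections. Theorem 7 gives matching algorithms using known techniques. Together they show that extra copies save at most logarithmic factors until there are, up to a constant, enough to dispense with reflections altogether.

The main obstacle is convexity. For general distributions, one can prevent a procedure from manufacturing replacement samples by choosing a sparse random support, but such a support is not convex. Moreover, the quantum sample of a convex body has a sharp boundary. It is not differentiable under deformations of the body, so Fisher information bounds do not apply directly. We resolve both difficulties with one ensemble of random polytopes.

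### 1.2 Outline

Section 2 defines the model and reviews related work. Section 3 proves the lower bound, and Section 4 gives the algorithms. Sections 5 and 6 discuss consequences, limitations and open questions. The appendices analyse the random polytopes.

## 2 Background and Preliminaries

### 2.1 Quantum Samples and the Black-Box Model

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\|\cdot\|_1$ for the trace norm. The quantum sample of a convex body $K\subset\mathbb R^D$ and its reflection are
$$\psi_K=\mathbf 1_K/\sqrt{\operatorname{vol}K}\in L^2(\mathbb R^D),\qquad R_K=2|\psi_K\rangle\langle\psi_K|-I.$$
Let $z_K$ and $\Sigma_K$ be the centroid and covariance of $K$. We call $K$ *$\kappa$-isotropic* if $\|z_K\|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma_K\preceq\kappa I$. The two tasks are:

- **Mean:** output $\hat z$ with $\|\hat z-z_K\|\le\epsilon$.
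- **Covariance:** output $\hat\Sigma$ with $e^{-\epsilon}\Sigma_K\preceq\hat\Sigma\preceq e^{\epsilon}\Sigma_K$.

An *$(M,q)$-procedure* starts with $\psi_K^{\otimes M}$ and a workspace in a fixed state. It applies arbitrary unitaries independent of $K$ and at most $q$ controlled calls to $R_K$. It then measures an output register with a countable basis.

The procedure solves a task *non-destructively* if its final state has squared norm at least $2/3$ in the subspace where the output is correct and the sample registers hold $\psi_K^{\otimes M}$.

### 2.2 Related Estimation Results

Aaronson and Rothblum (2019) connect gentle measurement with differential privacy. Hopkins et al. (2024) use isoperimetry to bound the cost of classical replicable mean estimation, and Narayanan (2023) proves lower bounds for private covariance estimation. The final step of our proof is in the spirit of these works.

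For volume estimation, Zhang (2026) reports that the $D^3$ term of Chakrabarti et al. (2023), which accounts for rounding, may not hold. Zhang's algorithm keeps the covariance estimate in superposition. Liu et al. (2026) prove a nearly cubic lower bound for rounding with classical membership queries, which is a different model. We know of no earlier tight lower bound for non-destructive estimation on convex bodies.

Several of our ingredients have precedents. We replace reflections by copies as in Ji, Liu and Song (2018). Our polytopes are variants of those of Nazarov (2003), with a Poisson intensity familiar from Gaussian max-stable processes. Lemma 2 is a convex counterpart of the pseudorandomness of subset states (Giurgica-Tiron and Bouland, 2023; Jeronimo et al., 2023). Lemma 3 bounds the right-logarithmic-derivative information of Yuen and Lax (1973).

## 3 Lower Bound for Non-Destructive Estimation

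### 3.1 Review of Prior Analysis

In Section 4.3.3 and Appendix C.2 of Sun et al. (2025), amplitude estimation is applied to $O^*(D)$ copies, with $O^*(1)$ reflections per copy. The number of copies is justified by the classical sample complexity of covariance estimation. The authors note that the resulting cost depends on how moment estimation is implemented.

An empirical covariance computed in superposition is entangled with the samples, so reading it disturbs them. We show that no other black-box circuit of the proposed cost avoids this problem.

### 3.2 A Random Version Space

Fix a large constant $C_0$ and put
$$L=C_0\ln D,\qquad \nu=D/L,\qquad\lambda=\nu e^{-L/2}.$$
A quantity is *negligible* if, for each fixed $A$, it is $O(D^{-A})$ once $C_0$ is large enough. Throughout, $D$ is sufficiently large and $c$ denotes positive absolute constants.

Let $\eta$ be a Poisson process of pairs $(a,b)\in\mathbb R^D\times\mathbb R$ with intensity
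$$\Lambda(da,db)=\lambda\,\mathcal N(0,I)(da)\,e^b\,db.$$
Define $\mathcal K=\{x:a\cdot x\le b\text{ for all }(a,b)\in\eta\}$. Let $\mathcal P$ be the polytope obtained by keeping only the constraints with $b\le4L$ and intersecting with $[-\sqrt{2L},\sqrt{2L}]^D$. It is the closed version space of a finite training set, with the bias weight fixed to one.

The constraints excluding $x$ form the set $H_x=\{(a,b):b<a\cdot x\}$. Put
$$V(x)=\Lambda(H_x)=\lambda e^{\|x\|^2/2},\qquad J(x,x')=\Lambda(H_x\cap H_{x'})=\lambda\,\mathbb E_a\min(e^{a\cdot x},e^{a\cdot x'}).$$
We abbreviate $V=V(x)$ and $V'=V(x')$. Let $Z=\int e^{-V}$, $p=e^{-V}/Z$ and $\sigma^2=\mathbb E_p\|x\|^2/D$. The kernel
$$\rho_0(x,x')=Z^{-1}\Pr[x,x'\in\mathcal K]=Z^{-1}e^{-V-V'+J(x,x')}$$
defines a density operator.

**Lemma 1.** *We have $\sigma^2=(1+o(1))/\nu$. Except with negligible probability, $\mathcal P$ has at most $D^{5C_0}$ facets, and $|\operatorname{vol}\mathcal K/Z-1|$ and $\|\psi_{\mathcal P}-\psi_{\mathcal K}\|$ are negligible. For each $f$ with $|f|\le1+\|x\|^2$, the average of $f$ over $\mathcal P$ differs negligibly from $\mathbb E_pf$, except with negligible probability. These bounds are uniform in $f$.*

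For a positive operator $\rho$ of trace at most one, let $\mathsf G_k(\rho)=\sum_{\pi\in S_k}\pi\rho^{\otimes k}$, where $\pi$ permutes the tensor factors. By Wick's formula, this equals $\mathbb E|\phi\rangle\langle\phi|^{\otimes k}$ for a circular complex Gaussian vector $\phi$ of covariance $\rho$. Counting cycles gives
$$(\operatorname{tr}\rho)^k\le\operatorname{tr}\mathsf G_k(\rho)=\mathbb E\|\phi\|^{2k}\le\prod_{j<k}(1+j\|\rho\|)\le e^{k^2\|\rho\|}.\tag{1}$$

**Lemma 2.** *The norm $\|\rho_0\|$ is negligible. Uniformly for $k\le D^6$, so is*
$$\big\|\mathbb E|\psi_{\mathcal P}\rangle\langle\psi_{\mathcal P}|^{\otimes k}-\mathsf G_k(\rho_0)\big\|_1.$$

**Lemma 3.** *There is a rotation-invariant operator $\rho=BB^\dagger\preceq\rho_0$, with $\operatorname{tr}(\rho_0-\rho)$ negligible, that has the following property. Let $v(x)=\Delta x+\sigma h$, where $\Delta$ is symmetric and traceless and $h\in\mathbb R^D$. Then*
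$$\frac d{dt}\Big|_{t=0}\rho\big(x+tv(x),\,x'+tv(x')\big)\qquad(x\ne x')$$
*is the kernel of $\Gamma B^\dagger$, where $\Gamma$ is linear in $(\Delta,h)$ and $\|\Gamma\|_F^2=O(\|\Delta\|_F^2+\|h\|^2)$.*

These lemmas are proved in Appendices A, B and C, respectively.

### 3.3 Main Theorem and Proof

**Lemma 4** (after Ji, Liu and Song, 2018). *A non-destructive $(M,q)$-procedure yields an $(M+100q^2,0)$-procedure that answers correctly and returns all its copies with probability at least $1/3$.*

*Proof.* Reserve $r=100q^2$ extra copies. Replace $R_K$ by the reflection about the symmetric subspace of the queried register and the reserve.

The replacement is exact on $\psi_K\otimes\psi_K^{\otimes r}$. If $\chi\perp\psi_K$, the symmetric projection of $\chi\otimes\psi_K^{\otimes r}$ has norm $\|\chi\|/\sqrt{r+1}$, also in the presence of a workspace. By a hybrid argument, the final state is within $2q/\sqrt{r+1}\le1/5$ of the original final state tensored with the intact reserve. Finally, $(\sqrt{2/3}-1/5)^2>1/3$. ∎

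A procedure without reflections is an isometry $U:\mathcal H^{\otimes n}\to\mathcal H^{\otimes n}\otimes\mathcal W$, where $\mathcal H=L^2(\mathbb R^D)$. Its unnormalised workspace state, when all copies are returned, is
$$w(\phi)=(\langle\phi|^{\otimes n}\otimes I)\,U\phi^{\otimes n}.$$
The next lemma bounds the *sum* of its squared derivatives, however many parameters there are.

**Lemma 5.** *Let $\rho_\theta$ be positive, continuously differentiable in trace norm, and of constant trace at most one, with $n^2\|\rho_\theta\|\le1$. Suppose that at each $\theta$,*
$$\rho_\theta=BB^\dagger,\qquad\partial_j\rho_\theta=B\Gamma_j^\dagger,\qquad\Big\|\sum_jc_j\Gamma_j\Big\|_F=O(\|c\|)$$
*for all complex vectors $c$. Let $\phi$ be circular complex Gaussian with covariance $\rho_\theta$, and put $w_\theta=\mathbb Ew(\phi)$. Then*
$$\|w_\theta\|=O(1),\qquad\mathbb E\|w(\phi)-w_\theta\|^2=O(n^2\|\rho_\theta\|),\qquad\sum_j\|\partial_jw_\theta\|^2=O(n).$$

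*Proof.* By (1), $\mathbb E\|\phi\|^{2k}=O(1)$ for $k\le2n$, which gives the first bound. For the other two we use Bessel's inequality in the form
$$\sum_j\|(\langle d_j|\otimes I)\Psi\|^2\le\|\Psi\|^2\sup_{\|c\|=1}\Big\|\sum_jc_jd_j\Big\|^2.\tag{2}$$

Write $\phi=Bg$, where the coordinates $g_s$ are independent standard complex Gaussians. The polynomial $w(Bg)$ is invariant under $g\mapsto e^{it}g$. Each term of its complex Hermite expansion therefore has equal degrees in $g$ and $\bar g$. In particular, every nonconstant term has positive degree in $\bar g$, so
$$\mathbb E\|w-w_\theta\|^2\le\sum_s\mathbb E\|\partial w/\partial\bar g_s\|^2.$$
These derivatives act only on the bra. Apply (2) with $\Psi=U\phi^{\otimes n}$ and $d_s=\partial\phi^{\otimes n}/\partial g_s$. Since $\|\sum_sc_sd_s\|\le n\|B\|\|\phi\|^{n-1}\|c\|$, the right side is at most $n^2\|\rho_\theta\|\,\mathbb E\|\phi\|^{4n-2}$.

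For the last bound, put
$$d_j=\sum_{i=1}^n\phi^{\otimes(i-1)}\otimes\Gamma_jg\otimes\phi^{\otimes(n-i)}.$$
Wick's formula gives $\partial_j\mathsf G_n(\rho_\theta)=\mathbb E|\phi^{\otimes n}\rangle\langle d_j|$. As $w_\theta$ is a bounded linear function of $\mathsf G_n(\rho_\theta)$,
$$\partial_jw_\theta=\mathbb E(\langle d_j|\otimes I)U\phi^{\otimes n}.$$
By (2) in the Hilbert space $L^2(g;\mathcal H^{\otimes n})$, it suffices to show $\mathbb E\|\sum_jc_jd_j\|^2=O(n)$ for unit $c$. With $\Gamma=\sum_jc_j\Gamma_j$,
$$\Big\|\sum_jc_jd_j\Big\|^2=n\|\Gamma g\|^2\|\phi\|^{2n-2}+n(n-1)|\langle Bg,\Gamma g\rangle|^2\|\phi\|^{2n-4}.$$
The inner product has mean $\sum_jc_j\operatorname{tr}\partial_j\rho_\theta=0$ and variance $\|B^\dagger\Gamma\|_F^2=O(\|\rho_\theta\|)$. Cauchy–Schwarz and the equivalence of moments of Gaussian quadratic polynomials now bound the expectation by $O(n+n^2\|\rho_\theta\|)$. ∎

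**Theorem 6.** *There is an absolute constant $C$ such that the following holds for all large $D$ and $1/D\le\epsilon\le1$. Suppose an $(M,q)$-procedure solves one of the two tasks non-destructively on every $e^{2\epsilon}$-isotropic polytope with at most $D^C$ facets. Then*
$$M+q^2=\begin{cases}\Omega(D^3/\epsilon^2)&\text{for Covariance},\\ \Omega(D^2/\epsilon^2)&\text{for Mean}.\end{cases}$$

*Proof.* Apply Lemma 4 to obtain an isometry $U$ on $n=M+100q^2$ copies. We may assume $2n\le D^6$, since otherwise the conclusion holds.

*Step 1: the instances.* For Covariance, let $\theta$ be a traceless symmetric matrix and put $K_\theta=\sigma^{-1}e^{-\theta/2}\mathcal P$. We use the Frobenius inner product on this parameter space, which has dimension $m=D(D+1)/2-1$. For Mean, let $\theta\in\mathbb R^D$, $m=D$ and $K_\theta=\sigma^{-1}\mathcal P+\theta$.

Let $\Theta=\{\theta:\|\theta\|\le1.9\epsilon\}$. Identify an output with $y=-\ln\hat\Sigma$ or $y=\hat z$, and call it *acceptable for $\theta$* if $\|y-\theta\|\le1.1\epsilon$. Matrices that are not positive definite are never acceptable. Let $\Pi_\theta$ project onto the acceptable outputs.

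By Lemma 1 and operator monotonicity of the logarithm, except with negligible probability, $K_\theta$ is a valid instance for $\theta\in\Theta$ and every correct output is acceptable. Hence, uniformly on $\Theta$,
$$\mathbb E\|\Pi_\theta w(\psi_{K_\theta})\|^2\ge1/3-o(1).\tag{3}$$

*Step 2: passing to Gaussian vectors.* The affine map taking $\mathcal P$ to $K_\theta$ induces a unitary on $\mathcal H$. Let $\rho_\theta$ be the conjugate of the operator $\rho$ of Lemma 3 by this unitary.

Changing $\theta$ in a Euclidean unit direction differentiates $\rho$ along an affine vector field. For Mean, the field is $\sigma h$ with $\|h\|=1$. For Covariance, its matrix is $(\partial e^{\theta/2})e^{-\theta/2}$, which is traceless and has Frobenius norm $O(1)$. The antisymmetric part contributes nothing, by rotation invariance.

Lemma 3 therefore supplies the factorisation required by Lemma 5. Indeed, $\Gamma B^\dagger$ is Hermitian, and complex coefficients can be split into real and imaginary parts. These derivatives are continuous in trace norm, being continuous combinations of finitely many fixed trace-class operators conjugated by strongly continuous unitaries. Integrating the kernel identity shows that they are the trace-norm derivatives of $\rho_\theta$.

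For every vector $\phi$,
$$\|\Pi_\theta w(\phi)\|^2=\operatorname{tr}\big[X_\theta|\phi\rangle\langle\phi|^{\otimes2n}\big],\qquad X_\theta=(U^\dagger\otimes I)(\mathrm{SWAP}\otimes\Pi_\theta)(U\otimes I),$$
where SWAP exchanges the two blocks of $n$ samples. Note that $\|X_\theta\|\le1$.

Also, $\mathsf G_{2n}(\rho)\preceq\mathsf G_{2n}(\rho_0)$, and their traces differ negligibly by (1). Lemma 2 thus lets us replace $\psi_{K_\theta}$ in (3) by a Gaussian vector of covariance $\rho_\theta$. Since $n^2\|\rho\|$ is negligible, Lemma 5 gives
$$\|\Pi_\theta w_\theta\|^2\ge\tfrac14,\qquad\|w_\theta\|=O(1),\qquad\sum_j\|\partial_jw_\theta\|^2=O(n)\qquad(\theta\in\Theta).\tag{4}$$

*Step 3: each output is rarely acceptable.* Give $\theta$ the law $\mu=\mathcal N(0,s^2I_m)$, with $s=1.5\epsilon/\sqrt{2D}$ for Covariance and $s=1.5\epsilon/\sqrt D$ for Mean. In both cases $\|\theta\|/\epsilon\to1.5$ in probability, so $\mu(\Theta)\to1$.

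With probability tending to one, the Euclidean distance from $\theta$ to $A_0=\{\|\theta\|\le1.1\epsilon\}$ is at least $cs\sqrt m$. For vectors this is immediate. For matrices, the semicircle law places a constant fraction of the eigenvalues above $1.3\epsilon$. Gaussian concentration then gives $\mu(A_0)\le e^{-c_1m}$ for an absolute $c_1>0$.

The set $A_y$ of parameters in $\Theta$ for which $y$ is acceptable is convex, and $(A_y-A_y)/2\subseteq A_0$. Since $\mu$ is symmetric and log-concave, $\mu(A_y)\le e^{-c_1m}$.

*Step 4: isoperimetry.* Extend $w_\theta$ from $\Theta$ by composing with the Euclidean projection onto $\Theta$. This map is 1-Lipschitz, so the last two bounds of (4) persist almost everywhere.

Let $f_y(\theta)$ be the norm of the component of $w_\theta$ with output $y$. Apply the variational formula for entropy with test function $c_1m\mathbf 1_{A_y}$, followed by the Gaussian logarithmic Sobolev inequality (Gross, 1975):
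$$c_1m\int_{A_y}f_y^2\,d\mu-\ln2\int f_y^2\,d\mu\le\operatorname{Ent}_\mu(f_y^2)\le2s^2\int\|\nabla f_y\|^2d\mu.$$
Sum over $y$, using $\sum_y\|\nabla f_y\|^2\le\sum_j\|\partial_jw_\theta\|^2$ and (4). We obtain
$$c_1m/5-O(1)\le O(s^2n).$$
Thus $n=\Omega(mD/\epsilon^2)$, as claimed. ∎

**Remark.** QCP-QW uses samples of the previous body to estimate the moments after a known cut. Theorem 6 also holds if the requested moments are those of $K\cap\{x_1\ge0\}$. To see this, let $\theta$ act only on the last $D-1$ coordinates. By Lemma 1 and the symmetry of $p$, the cut changes their moments negligibly. The same proof then applies to that block of the output.

## 4 Matching Algorithms

### 4.1 Construction and Analysis

We use the phase kickback method of Jordan (2005), which Cornelissen et al. (2022) applied to multivariate means. Wada and Yoshioka (2026) give a non-destructive version for ground states. We claim no novelty for the technique.

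We need the following form of Hamiltonian simulation (Low and Chuang, 2019; Gilyén et al., 2019). Suppose $Q$ is unitary, $\alpha=\langle\chi|Q|\chi\rangle$ is real, and $T\ge1$. A circuit depending only on $T$ maps $\chi$ to within $0.01$ of $e^{iT\alpha}\chi$, ancillas included. It makes $O(T)$ controlled calls to $Q$, $Q^\dagger$ and the reflection about $\chi$.

**Theorem 7.** *Fix $\kappa$, and let $D$ be large and $1/D\le\epsilon\le1$. Put $n_*=D^3/\epsilon^2$ for Covariance and $n_*=D^2/\epsilon^2$ for Mean. On $\kappa$-isotropic convex bodies, each task has a non-destructive $(O(n_*),0)$-procedure and a non-destructive $(1,O(\sqrt{n_*}\log^3D))$-procedure.*

*Proof.* For Mean, let $f(x)=x$ and $R=\sqrt D$. For Covariance, let $f(x)=(x,xx^T)$ and $R=D$. Write $\bar f$ for the average of $f$ over $K$. Borell's inequality gives $\Pr[\|x\|>C_\kappa t\sqrt D]\le e^{-t}$ for $t\ge1$, so $\mathbb E\|f\|^2=O(R^2)$.

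Prepare a register $\xi$ whose wave function is the square root of the density of $\mathcal N(0,\tau^2I)$, with $\tau=C'_\kappa\sqrt D/\epsilon$. Suppose we could apply the phase $e^{i\xi\cdot\bar f}$. A Fourier measurement would then return $\bar f+\mathcal N(0,I/4\tau^2)$. With probability $0.99$, the vector and matrix errors would have Euclidean and operator norm $O(\sqrt D/\tau)$, respectively. For large $C'_\kappa$, this solves either task. It remains to approximate that phase while returning the samples.

*With copies.* Multiply by $\exp(i\xi\cdot M^{-1}\sum_if(x_i))$. The squared distance from the desired state is at most $\tau^2\mathbb E\|f-\bar f\|^2/M$. This is below $0.01$ for some $M=O(\tau^2R^2)=O(n_*)$.

*With reflections.* Put $T=\tau R\ln^3D$, and let $h_\xi(x)$ be $\xi\cdot f(x)/T$ clipped to $[-1,1]$. Let $Q_\xi$ rotate an ancilla qubit, with diagonal entries $h_\xi(x)$. For $\chi=\psi_K\otimes|0\rangle$ we have $\langle\chi|Q_\xi|\chi\rangle=\mathbb E_xh_\xi(x)$. Hamiltonian simulation controlled on $\xi$ therefore applies $\exp(iT\mathbb E_xh_\xi)$, up to error $0.01$, with $O(T)$ reflections.

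Given $x$, the variable $\xi\cdot f(x)$ is Gaussian with standard deviation $\tau\|f(x)\|$. By Borell's inequality, the squared error caused by clipping is at most $2\mathbb E(|\xi\cdot f|-T)_+=o(1)$. ∎

### 4.2 Comparison of Costs

**Table 1.** Black-box costs for fixed $\kappa\ge e^{2\epsilon}$ and $1/D\le\epsilon\le1$.

| Setting | Mean | Covariance |
|---|---|---|
| Copies may be consumed | $M=O(D/\epsilon^2)$ | $M=O(D/\epsilon^2)$ |
| Assumed in QCP-QW, constant $\epsilon$ | $M=O^*(1)$, $q=O^*(D)$ | $M,q=O^*(D)$ |
| Non-destructive, lower bound on $M+q^2$ | $\Omega(D^2/\epsilon^2)$ | $\Omega(D^3/\epsilon^2)$ |
| Non-destructive, $q=0$ | $M=\Theta(D^2/\epsilon^2)$ | $M=\Theta(D^3/\epsilon^2)$ |
| Non-destructive, $M=1$ | $q=\Theta^*(D/\epsilon)$ | $q=\Theta^*(D^{3/2}/\epsilon)$ |

## 5 Discussion

### 5.1 Consequences for the Cutting-Plane Perceptron

Sun et al. (2025) charge $O^*(D^{1.5})$ walk steps per reflection. With that accounting, their centroid cost of $O^*(D^{2.5})$ steps is achievable, and no better black-box estimator lowers its exponent.

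An optimal black-box covariance estimator costs $O^*(D^3)$ steps in place of their $O^*(D^{2.5})$. If it is called afresh in every round, the gain over the $O^*(D^4)$ steps of their hybrid algorithm is a factor of $D$, up to logarithms, in place of $D^{1.5}$. Switching to $D^3$ copies does not help, since every copy must be carried through each cut.

### 5.2 Limitations

Theorem 6 concerns one call to an estimation subroutine. It is not a lower bound for perceptron learning itself. In particular, it does not cover algorithms that:

- use the facet list, a membership oracle or the walk operator for purposes other than reflection;
- exploit a bound on the number of facets smaller than our $D^C$;
- amortise estimation across cuts;
- keep the covariance in superposition without outputting it, as Zhang (2026) does.

## 6 Conclusion and Outlook

In the black-box model, returning the quantum samples of a near-isotropic convex body raises the cost of constant-accuracy covariance estimation from $O(D)$ copies to $\Theta(D^3)$ copies or $\Theta^*(D^{3/2})$ reflections. For the centroid, the corresponding costs are $\Theta(D^2)$ and $\Theta^*(D)$. Two questions remain open: whether the lower bounds persist for polytopes with nearly linearly many facets, and what the optimal amortised cost is along a cutting-plane trajectory.

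## Appendix A: Proof of Lemma 1

We first establish three estimates used in all the appendices. Let $x,x'\sim p$ be independent.

*Radial concentration.* The density of $u=\ln(V/\nu)=(\|x\|^2-L)/2$ has logarithmic derivative
$$-\nu e^u+\frac{D-2}{L+2u}.$$
With $\delta=1/2000$, this is at most $-\nu\delta/2$ for $u\ge\delta$ and at least $\nu\delta/2$ for $u\le-\delta$. Shifting the density gives
$$\Pr[|u|>\delta+t]\le2e^{-\nu\delta t/2}\qquad(t\ge0).\tag{5}$$
Hence $\sigma^2=(1+o(1))/\nu$, and all fixed positive moments of $V/\nu$ and $\|x\|^2/L$ are $O(1)$.

*Exponential moments.* For $0\le t<1$, let $p_t\propto e^{-(1-t)V}$. Integration by parts gives $(1-t)\mathbb E_{p_t}[V\|x\|^2]=D$. Since $V\ge\nu$ implies $\|x\|^2\ge L$, we get $\mathbb E_{p_t}V\le2\nu/(1-t)$. Integrating in $t$ yields
$$\mathbb E_pe^{tV}\le(1-t)^{-2\nu}.\tag{6}$$

*Near-independence.* We claim that
$$\mathbb E(e^{J(x,x')}-1)^{3/2}\ \text{ is negligible}.\tag{7}$$
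Bounding a minimum by a geometric mean gives $J\le\lambda e^{\|x+x'\|^2/8}$. When $x\cdot x'\le\|x\|\|x'\|/2$, it follows that
$$J\le\lambda^{1/4}(VV')^{3/8}\le\lambda^{1/4}(1+V+V').$$
Use $(e^J-1)^{3/2}\le e^{3J/2}-1$ and (6) with $t=\frac32\lambda^{1/4}$. This case contributes at most $e^t(1-t)^{-4\nu}-1$, which is negligible.

The complementary event has probability at most $e^{-D/8}$ and is independent of the norms. Since $J\le(V+V')/2$, it contributes at most $e^{-D/8}4^{4\nu}$. This proves (7).

*Moments.* For $|f|\le1+\|x\|^2$, the variable $Z^{-1}\int_{\mathcal K}f$ has mean $\mathbb E_pf$ and variance $\mathbb E[f(x)f(x')(e^J-1)]$. The variance is negligible by Hölder's inequality, (5) and (7).

*Truncation.* We show that $Z^{-1}\mathbb E\int_{\mathcal K\triangle\mathcal P}(1+\|x\|^2)$ is negligible. For $\|x\|^2\le2L$, the discarded constraints excluding $x$ have total intensity at most $\lambda\mathbb Ee^{2a\cdot x-4L}\le\lambda$. Thus
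$$\Pr[x\in\mathcal K\triangle\mathcal P]\le(e^\lambda-1)e^{-V}.$$

For $\|x\|^2>2L$, the contribution of $\mathcal K$ is negligible by (5). The retained constraints excluding such an $x$ have intensity at least
$$\lambda e^{2L}\Pr[\mathcal N(0,1)>\sqrt{2L}]\ge\nu e^{L/4}\ge D^2.$$
Both $1/Z$ and the volume of the cube are at most $e^{O(D\ln D)}$, so the contribution of $\mathcal P$ is negligible too.

Finally, the expected number of retained constraints is $\lambda e^{4L}\le D^{4C_0}$. Markov's and Chebyshev's inequalities give all the assertions. On the negligible event of zero volume, quantum samples may be defined arbitrarily. ∎

## Appendix B: Proof of Lemma 2

### B.1 Recovering Clusters of Constraints

**Lemma 8.** *Let $k\le D^6$ and $x_1,\dots,x_k\sim p$ be independent. Given these points, let $Y_i$ be independent Poisson processes with intensities $\Lambda|_{H_{x_i}}$. Except with negligible probability, the unordered family $\{Y_1,\dots,Y_k\}$ can be recovered from its union.*

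*Proof.* By (5), spherical concentration and Poisson concentration, we may condition on points and cluster sizes satisfying
$$|x_i\cdot x_j-L\delta_{ij}|\le0.001L,\qquad0.99\nu\le|Y_i|\le1.01\nu.$$
The normals $a$ in $Y_i$ are then independent with law $\mathcal N(x_i,I)$.

Put $r=\lfloor0.98\nu\rfloor$. For a set $T$ of $r$ constraints, the average normal is $u_T=\sum_i\alpha_ix_i+g_T$. Here $\alpha_i=|T\cap Y_i|/r$ and $g_T\sim\mathcal N(0,I/r)$. Each of the bounds
$$\big|\|g_T\|^2-D/r\big|\le0.01L,\qquad|g_T\cdot x_i|\le0.01L$$
fails with probability at most $2e^{-crL}$. There are at most $D^{7r}$ sets, so for large $C_0$ all these bounds hold except with negligible probability. In that case,
$$\Big|\|u_T\|^2-D/r-L\sum_i\alpha_i^2\Big|\le0.031L.$$

Call $T$ *tight* if $\|u_T\|^2\ge D/r+0.96L$. Every $r$-subset of a single cluster is tight. Every tight set has a dominant cluster $i$ with $\alpha_i\ge0.92$, and hence
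$$u_T\cdot x_i\ge0.9L,\qquad|u_T\cdot x_j|\le0.1L\quad(j\ne i),\qquad\|u_T\|^2\le3L.$$
Two tight sets share more than $r/2$ elements exactly when their dominant clusters agree.

To compare two constraints with normals $a,a'$, first delete both. From the remainder choose, by a fixed rule, a maximal family of tight sets whose pairwise intersections have size at most $r/2$. This family has exactly one set for each cluster. Declare the two constraints to be in the same cluster if some member satisfies $u_T\cdot a>L/2$ and $u_T\cdot a'>L/2$.

The Gaussian noise in the deleted normals is independent of the chosen family. Each individual test therefore errs with probability at most $2e^{-L/40}$. A union bound over the $O(D^{20})$ tests finishes the proof. ∎

### B.2 Comparing the States

Since $J\le V'$,
$$\|\rho_0\|^2\le\operatorname{tr}\rho_0^2=\mathbb E_{p\times p}e^{-V-V'+2J}\le\mathbb E_pe^{-V}+\mathbb E_{p\times p}(e^J-1).$$
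This is negligible by (5) and (7).

For a random pair $(X,Y)$ with $X\in(\mathbb R^D)^k$, take the square root of its joint density as a pure state. Let $\mathsf S[X,Y]$ be its reduced state on $X$. This does not depend on the reference measure for $Y$. We use two facts.

1. If two joint laws are within total variation $\delta$, their states are within $O(\sqrt\delta)$ in trace norm. This follows by comparing the square roots in $L^2$.
2. If $Y'$ is a function of $Y$ and $\Pr[g(Y')\ne Y]\le\delta$ for some $g$, then $\mathsf S[X,Y]$ and $\mathsf S[X,Y']$ are within $O(\sqrt\delta)$. For this, apply Fact 1 to the second components $(Y',Y)$ and $(Y',g(Y'))$. They are injective relabellings of $Y$ and $Y'$.

*Planting the samples.* If $X=(x_1,\dots,x_k)$ is uniform in $\mathcal K^k$, then
$$\mathsf S[X,\eta]=\mathbb E|\psi_{\mathcal K}\rangle\langle\psi_{\mathcal K}|^{\otimes k}.$$
Compare this with the planted law, in which $X\sim p^{\otimes k}$ and $\eta$ is conditioned to avoid $H_X=\bigcup_iH_{x_i}$. The ratio of the planted density to the original density is
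$$\Big(\frac{\operatorname{vol}\mathcal K}Z\Big)^ke^{\Lambda(H_X)-\sum_iV(x_i)}\ge\Big(\frac{\operatorname{vol}\mathcal K}Z\Big)^k\prod_{i<j}e^{-J(x_i,x_j)}.$$
Under the original law,
$$\mathbb E\big[(1-e^{-J(x_1,x_2)})\mathbf 1_{\operatorname{vol}\mathcal K\ge Z/2}\big]\le4\,\mathbb E_{p\times p}(e^J-1).$$
By Lemma 1 and (7), except with negligible probability, the ratio is at least one minus a negligible amount. The two laws are therefore negligibly close.

*Exchanging absent and present constraints.* The Hellinger affinity of Poisson processes with intensities $\Lambda|_A$ and $\Lambda|_{A'}$ is $e^{-\Lambda(A\triangle A')/2}$. The planted state thus has kernel
$$\sqrt{p^{\otimes k}(X)\,p^{\otimes k}(X')}\;e^{-\Lambda(H_X\triangle H_{X'})/2}.$$
The same formula shows that it equals $\mathsf S[X,Y]$, where $Y$ is Poisson with intensity $\Lambda|_{H_X}$.

Replace $Y$ by the union of the independent clusters $Y_i$ of Lemma 8. This adds intensity at most $\sum_{i<j}J(x_i,x_j)$, so the change in total variation is negligible. By Lemma 8 and Fact 2, we may next replace the union by the unordered family. Listing that family in uniformly random order does not change the state.

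*Symmetrising.* Let $F$ be the joint density of $(x_1,Y_1)$, and note that $\mathsf S[x_1,Y_1]=\rho_0$. Our state now has the purification
$$\Phi=\Big(\frac1{k!}\sum_\pi\prod_iF(x_i,Y_{\pi(i)})\Big)^{1/2}.$$
Pointwise,
$$0\le\Phi\le\Phi':=\frac1{\sqrt{k!}}\sum_\pi\prod_i\sqrt{F(x_i,Y_{\pi(i)})}.$$
The reduced operator of $\Phi'$ is $\mathsf G_k(\rho_0)$. By (1),
$$\|\Phi'-\Phi\|^2\le\|\Phi'\|^2-1\le e^{k^2\|\rho_0\|}-1,$$
which is negligible. Finally, Lemma 1 allows us to replace $\mathcal K$ by $\mathcal P$. ∎

## Appendix C: Proof of Lemma 3

*Factorising the kernel.* Let $\zeta=\frac12+i\omega$, where $\omega$ is Cauchy with scale $\frac12$. For real $\alpha,\beta$, we have $\min(e^\alpha,e^\beta)=\mathbb Ee^{\zeta\alpha+\bar\zeta\beta}$. Integrating over $a$ and writing $y=x'-x$ gives
$$J(x,x')=\lambda\,\mathbb E\exp\tfrac12\big(\zeta\|x\|^2+\bar\zeta\|x'\|^2-|\zeta|^2\|y\|^2\big).$$
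For independent copies $\zeta_1,\dots,\zeta_\ell$, put $\Xi=\sum_i\zeta_i$ and $W=\sum_i|\zeta_i|^2$. Expanding $e^J$ yields
$$\rho_0(x,x')=\frac{e^{-V-V'}}Z\sum_{\ell\ge0}\frac{\lambda^\ell}{\ell!}\,\mathbb E\exp\tfrac12\big(\Xi\|x\|^2+\bar\Xi\|x'\|^2-W\|y\|^2\big).\tag{8}$$

For $\xi\sim\mathcal N(0,I)$, we have $e^{-W\|y\|^2/2}=\mathbb Ee^{-i\sqrt W\xi\cdot y}$. Each term of (8) is therefore a positive operator. Let $\rho$ consist of the terms with $\ell\ge\nu/2$. Then $\rho=BB^\dagger$, where
$$B(x;\ell,\omega,\xi)=Z^{-1/2}\exp\big(-V+\Xi\|x\|^2/2+i\sqrt W\xi\cdot x\big)\mathbf 1_{\ell\ge\nu/2}.$$
Here $\ell$ has weight $\lambda^\ell/\ell!$, and $\omega,\xi$ have their probability laws.

The measure $|B|^2$ describes drawing $x\sim p$, then $\ell\sim\operatorname{Poisson}(V)$, then $\omega,\xi$, and restricting to $\ell\ge\nu/2$. By (5), the discarded trace is negligible. On the retained event,
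$$\Xi+\bar\Xi=\ell,\qquad|\Xi|^2\le\ell W,\qquad W\ge\ell/4\ge\nu/8.\tag{9}$$

*Differentiating.* For $x\ne x'$, the factor $e^{-W\|y\|^2/2}$ and the bound $|\Xi|\le2W$ justify differentiating (8) term by term. Differentiation along $v$ multiplies the integrand by
$$F(y)=(\ell-V-V')\,x\cdot v(x)+(\bar\Xi-V')\,y\cdot(2\Delta x+\sigma h)+(\bar\Xi-V'-W)\,y^T\Delta y.$$
Here $V'=Ve^{x\cdot y+y\cdot y/2}$. Taking dot products to be bilinear makes $F(y)=\sum_\alpha F_\alpha y^\alpha$ an entire function.

Using the probabilists' Hermite polynomials, define
$$\widetilde F(\xi)=\sum_\alpha F_\alpha(-i\sqrt W)^{-|\alpha|}\mathrm{He}_\alpha(\xi).$$
Their generating function and orthogonality give
$$\mathbb E_\xi\big[\widetilde F(\xi)e^{-i\sqrt W\xi\cdot y}\big]=F(y)e^{-W\|y\|^2/2},$$
$$\mathbb E_\xi|\widetilde F|^2=\sum_\alpha|F_\alpha|^2\alpha!\,W^{-|\alpha|}=\mathbb E_G|F(G/\sqrt W)|^2,$$
where $G$ is a standard complex Gaussian vector. The estimates below show that this sum is finite.

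Consequently, the derivative is $\Gamma B^\dagger$, where $\Gamma$ has kernel $B\widetilde F$. This operator is linear in $(\Delta,h)$, and
$$\|\Gamma\|_F^2=\mathbb E\big[|F(G/\sqrt W)|^2\mathbf 1_{\ell\ge\nu/2}\big].$$

*Bounding the norm.* For fixed $t>0$, Gaussian integration gives
$$\mathbb E_G\big|e^{x\cdot G/\sqrt W}\big|^t=e^{t^2\|x\|^2/(4W)},\qquad\mathbb E_G\big|e^{G\cdot G/(2W)}\big|^t=\Big(1-\frac{t^2}{4W^2}\Big)^{-D/2}.$$
We have $W\ge\nu/8$ and $L/\nu=D/\nu^2=o(1)$. By (5) and Hölder's inequality, all fixed positive moments of $|V'|/\nu$ at $y=G/\sqrt W$ are $O(1)$ on the retained event. The same is true of $V/\nu$ and $\ell/\nu$.

Put $\beta^2=\|\Delta\|_F^2+\|h\|^2$. Then $F(G/\sqrt W)$ is a sum of three products, whose factors satisfy the following bounds.

| First factor | $L^4$ norm | Second factor | $L^4$ norm |
|---|---|---|---|
| $\ell-V-V'$ | $O(\nu)$ | $x^T\Delta x+\sigma h\cdot x$ | $O(\beta/\nu)$ |
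| $(\bar\Xi-V')/\sqrt W$ | $O(\sqrt\nu)$ | $G\cdot(2\Delta x+\sigma h)$ | $O(\beta/\sqrt\nu)$ |
| $(\bar\Xi-V'-W)/W$ | $O(1)$ | $G^T\Delta G$ | $O(\beta)$ |

The bounds on the first factors follow from (9). For the second factors, the direction $e=x/\|x\|$ is uniform on the sphere and independent of the norm. Because $\Delta$ is traceless, $e^T\Delta e$ has $L^4$ norm $O(\|\Delta\|_F/D)$. Both $h\cdot e$ and $\|\Delta e\|$ have $L^4$ norm $O(\beta/\sqrt D)$. Combining these facts with (5) and $\sigma^2=O(1/\nu)$ gives the stated bounds.

By Hölder's inequality, each product has $L^2$ norm $O(\beta)$. Hence $\|\Gamma\|_F=O(\beta)$. ∎
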